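# The Incidental Parameter Problem in Sparse Panels with More Covariates than Periods

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a large cross-section reveals about a covariate when there are more covariates than time periods and each unit has its own sparse model. The panel has $N$ units, $T$ periods, $J$ covariates shared by all units, and independent Gaussian noise of known variance. Suppose that one loading is common to all units and that each unit has at most $k$ others, with $k$ fixed. For a standard Gaussian design with $2T<J\le T^2/(4k)^2$, and $N$ at most polynomial in $T$, the minimax error given the design is, up to logarithmic factors,

$$\frac1{\sqrt{NT}}+\frac1T\min\Big\{1,\big(T^{k+1}/N\big)^{1/(4k+2)}\Big\}.$$

Enlarging the cross-section from $T$ to $T^{k+1}$ units therefore gains at most logarithmic factors. For fixed $T$ and almost every design with $T<J\le T^2/(2k+1)^2$, the exact rate is $N^{-1/(4k+2)}$. For these fixed designs and fully heterogeneous $k$-sparse loadings, the boundary for selecting covariates with family-wise error control has exact order $N^{-1/(4k)}$. The upper bounds use polynomial moment conditions that remain valid when the first-stage selection is wrong.

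## 1 Introduction

We want to know which of many candidate covariates explain a large panel, and with what loadings, when different units are explained by different covariates. In asset pricing, for example, each return may depend on a handful of factors, while the cross-section as a whole involves more factors than there are months in the estimation window. More units are often available when more periods are not. The question is how far units can substitute for periods.

Pelger and Zou (2023) select a sparse model for each unit and then combine the evidence on each covariate across units, with control of the family-wise error rate (FWER). Short, wide panels are among their motivations, and they emphasize that the selected sets need not overlap much. Their post-selection distribution theory, however, assumes $J<T$ and a true model of bounded size.

When $J>T$ and the supports are unrelated, a new difficulty appears. A first stage misses small loadings in every unit. The omitted covariates bias each unit's estimate, and these biases need not average out. Nor can they be projected away, because the nuisance covariates span all of $\mathbb R^T$. This is an incidental parameter problem in which each unit brings its own model.

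We find the minimax rates for this problem under independent Gaussian noise of known variance, with $k$ covariates per unit and $J$ between $T$ and a small multiple of $T^2$. There are three main findings.

First, the selection bias cannot be corrected. For a Gaussian design with $J>2T$ and fixed $k$, the optimal error for a common loading follows $(NT)^{-1/2}$ until $N\approx T$. It then stays at $1/T$ until $N\approx T^{k+1}$, up to logarithmic factors. If the supports were known, least squares would be unbiased and there would be no plateau.

Second, the plateau ends. Beyond $T^{k+1}$ units the error falls like $N^{-1/(4k+2)}$. Even with $T$ fixed, consistent estimation and selection are possible for almost every design. This needs no bound on the nuisance loadings from above or below, and no model for how they vary across units.

Third, the rates change abruptly at $J=T$. With $T$ fixed, one additional covariate changes the estimation rate from $N^{-1/2}$ to $N^{-1/(4k+2)}$. It changes the detection boundary under FWER control from $N^{-1/4}$ to $N^{-1/(4k)}$.

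The main tool is a family of polynomials that are affine along every nuisance covariate. They vanish on all sparse combinations of those covariates, and they exist for $J$ up to order $T^2/k^2$. The matching lower bounds come from Padé approximants of the exponential function.

Section 2 sets up the model. Section 3 constructs the moment conditions and procedures. Section 4 states the optimal rates, and Section 5 concludes. All proofs are in the Appendix.

### 1.1 Related Literature

For a single regression, the debiased LASSO of Zhang and Zhang (2014) and van de Geer et al. (2014) has error $T^{-1/2}+k\log J/T$. Cai and Guo (2017) show that this is the optimal length of confidence intervals for random designs with unknown covariance, and Xie and Huang (2026) study tests of general linear functionals. For several responses, Bellec and Romon (2021) obtain inference on a row of loadings when the units share a support of size $s$ and $sN=o(T)$. Canonne et al. (2023) find optimal tests of a high-dimensional mean with outliers, which in panel terms are periods that are exceptional for all units at once. We are not aware of earlier minimax rates for a shared design with unit-specific supports and a large cross-section.

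The incidental parameter problem goes back to Neyman and Scott (1948). Chamberlain (1992) and Arellano and Bonhomme (2012) remove unit-specific slopes by projection when there are fewer slopes than periods. Graham and Powell (2012) obtain slower rates when the two numbers are equal. In regular models, the corrections of Hahn and Newey (2004) and Dhaene and Jochmans (2015) remove the bias of order $1/T$. Our lower bound shows that this has no counterpart when the supports are unknown. Our moment conditions are an explicit instance of the functional differencing of Bonhomme (2012).

Several of our tools have precedents. Vidal, Ma and Sastry (2005) use polynomials that vanish on unions of subspaces. The spaces in Definition 3 are known in algebraic geometry as prolongations, and their vanishing property is classical; see Sidman and Sullivant (2009). Pal and Vaidyanathan (2015) use second moments to handle order $T^2$ active covariates with uncorrelated loadings. Moment matching for lower bounds follows Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Similar exponents occur for mixtures with boundedly many components (Heinrich and Kahn, 2018; Wu and Yang, 2020), although our mixtures have no such bound. Our compound Poisson construction is in the spirit of Jacod and Reiß (2014). The pruning argument in Appendix D resembles the outlier removal of Dunagan and Vempala (2004).

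## 2 Sparse Panels with Unit-Specific Models

We observe a design $X\in\mathbb R^{T\times J}$ with columns $X_1,\dots,X_J$, and responses

$$Y^{(n)}=X\beta^{(n)}+\epsilon^{(n)},\qquad n=1,\dots,N.$$

All inference is conditional on $X$. The loadings are unknown constants of arbitrary size, so the least favorable ones may depend on $X$. The following assumption is maintained throughout.

**ASSUMPTION 1 (Gaussian noise with known variance).** The vectors $\epsilon^{(n)}$ are independent $\mathcal N(0,I_T)$.

Fix $k\ge1$ and an error level $\gamma\in(0,1/4]$. Estimators and selection rules may be randomized. We study two problems.

**DEFINITION 1 (Minimax error for a common loading).** Suppose that $\beta_1^{(n)}=\theta$ for all $n$ and that each unit has at most $k$ other nonzero loadings. Then $r^*$ is the infimum of all $r$ such that some estimator satisfies $\mathbb P(|\hat\theta-\theta|\le r)\ge1-\gamma$ for all such loadings.

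**DEFINITION 2 (Detection boundary).** Suppose that each $\beta^{(n)}$ has at most $k$ nonzero entries. The strength of covariate $j$ is $\|\beta_j\|_N=\big(N^{-1}\sum_n(\beta_j^{(n)})^2\big)^{1/2}$. Then $s^*$ is the infimum of all $s$ such that some rule $\hat S$ satisfies, for all such loadings,

$$\mathbb P\Big(\{j:\|\beta_j\|_N\ge s\}\subseteq\hat S\subseteq\{j:\|\beta_j\|_N>0\}\Big)\ge1-\gamma .$$The second inclusion is strong FWER control. In both problems the union of the supports is unrestricted.

By a *Gaussian design* we mean that the entries of $X$ are independent $\mathcal N(0,1)$. We write $P_I$ for the projection onto the span of $\{X_l:l\in I\}$, and $P_I^\perp$ for its complement. Let

$$R=\max_l\|X_l\|,\qquad \kappa=\max_j\ \max_{I\not\ni j,\ |I|\le2k}\frac{\|P_IX_j\|}{\|X_j\|}.$$

Unless stated otherwise, constants $c,C>0$ may depend on $\gamma$, $k$ and the exponent $A$ in Theorem 2. The symbol $\ell$ denotes a factor of the form $C(\log T)^C$. These may change from line to line.

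## 3 Moment Conditions after Selection

### 3.1 Polynomials That Remove Sparse Nuisance Loadings

As a running example, let the covariates be a constant and $T$ period dummies. Each unit then has an intercept and up to $k$ exceptional periods. No linear contrast removes all dummies and keeps the intercept. But if the intercept is zero, the product of any $k+1$ distinct observations of a unit has mean zero. The reason is that such a product is affine along each dummy and has degree greater than $k$.

This idea extends to general designs. We call a homogeneous polynomial a *form*. A form $F$ of degree $D$ is identified with the symmetric tensor for which $F(y)=\langle F,y^{\otimes D}\rangle$, and $\|F\|$ is the Euclidean norm of that tensor. Let $\partial_l$ be the derivative in the direction $X_l$.

**DEFINITION 3 (Multi-affine forms).** For a target covariate $j$ and a set $M\not\ni j$ of $k$ covariates, $\mathcal H_D(j,M)$ is the space of forms $F$ of degree $D$ on $\mathbb R^T$ such that

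$$\partial_lF=0\ \text{ for }l\in M,\qquad \partial_l^2F=0\ \text{ for all }l\ne j .$$

**LEMMA 1 (Vanishing and existence).**

(a) A form of degree $m$ with $\partial_l^2F=0$ for all $l\neq j$ vanishes on every linear combination of fewer than $m$ columns $X_l$, $l\ne j$.

(b) If $D\ge k+1$, $T>k$ and $JD^2\le T^2$, then

$$\dim\mathcal H_D(j,M)\ge\Big(1-\frac{(J-1)D^2}{T^2}\Big)\frac{(T-k)^D}{D!}>0 .$$

The space $\mathcal H_D(j,M)$ does not depend on $X_j$. Under the conditions of (b) it therefore contains, for almost every $X$, a form with $\partial_j^DF=D!\,F(X_j)=1$. Take the one of least norm and put

$$F_m=\partial_j^{D-m}F,\qquad 0\le m\le D. \tag{1}$$

Each $F_m$ with $m>k$ vanishes at the mean of a unit that does not load on $j$. When the unit does load on $j$, the value can have either sign, so contributions may cancel across units. The next lemma prevents this.

**LEMMA 2 (A sign-definite moment).** Let $D=2k$ in (1). There are constants $w_1,\dots,w_k$, depending only on $k$, such that

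$$f_{j,M}=\sum_{i=1}^kw_i\,F_{k+i}F_{k-i}$$

satisfies, for every $\beta$ with at most $k$ nonzero entries,

$$f_{j,M}(X\beta)\ge\beta_j^{2k},\qquad\text{and}\qquad f_{j,M}(X\beta)=0\ \text{ if }\beta_j=0 .$$

For $k=1$ one can take $2F_2$, and for $k=2$ one can take $32F_3F_1-80F_4$. The lemma holds for every $M$. Selecting $M$ well serves only to reduce variance.

### 3.2 Covariate Selection

We separate selection from inference by adding noise, as in Tian and Taylor (2018) and Rasines and Young (2023). Draw independent $W^{(n)}\sim\mathcal N(0,I_T)$ and set $Y_\pm^{(n)}=Y^{(n)}\pm W^{(n)}$. These are independent $\mathcal N(X\beta^{(n)},2I_T)$ vectors. Let

$$M_j^{(n)}\in\arg\min_{M\not\ni j,\ |M|=k}\big\|P^\perp_{M\cup\{j\}}Y_+^{(n)}\big\|. \tag{2}$$

Let $\bar\beta_j^{(n)}$ be the coefficient of $X_j$ in the regression of $Y_-^{(n)}$ on the covariates $M_j^{(n)}\cup\{j\}$. The mean-group estimator is $\bar\theta=N^{-1}\sum_n\bar\beta_1^{(n)}$.

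For a polynomial $f$, put $\tilde f=\sum_{i\ge0}(-\Delta)^if/i!$, where $\Delta$ is the Laplacian. Then $\mathbb E\tilde f(Z)=f(\mu)$ for $Z\sim\mathcal N(\mu,2I_T)$.

**PROCEDURE 1 (Selection by polynomial moments).**

1. Compute the sets $M_j^{(n)}$ in (2).
2. For each $j$, compute $U_j=\sum_n\tilde f_{j,M_j^{(n)}}(Y_-^{(n)})$.
3. Select $j$ if $U_j>C_1B\sqrt N(\log J)^{2k}$. Here $B=\max_{j,M}\|f_{j,M}\|$, and $C_1$ is a sufficiently large constant that depends only on $k$, $\gamma$ and an upper bound on $\kappa<1$.

### 3.3 Estimating a Common Loading

Optimal dependence on $T$ requires different moments. Let $d=k+1$ and $\omega=X_1/\|X_1\|$. Lemma D.1 provides a large, well-conditioned subspace of $\mathcal H_d(1,M)$. Let $\Pi_M$ be the orthogonal projection onto it, and define

$$\phi_{r,M}(y)=\big\langle\Pi_My^{\otimes d},\ \omega^{\otimes(d-r)}\otimes y^{\otimes r}\big\rangle,\qquad r=0,\dots,k. \tag{3}$$

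**PROCEDURE 2 (Minimum-distance estimation).**

1. Compute the sets $M_1^{(n)}$ and the estimator $\bar\theta$.
2. Form the sample moments $\hat m_r(t)=N^{-1}\sum_n\tilde\phi_{r,M_1^{(n)}}(Y_-^{(n)}-tX_1)$.
3. Let $\hat\theta$ minimize $\max_rT^{-r/2}|\hat m_r(t)|$ over $|t-\bar\theta|\le1/(2\|X_1\|)$.

For intuition, take the running example with $k=1$. Let $\delta=(\theta-t)\sqrt T$, and let $b$ be the size of a unit's exceptional shock. Then $\phi_0\approx\delta^2+2\delta b/\sqrt T$ and $\phi_1\approx\delta b^2$, with standard errors of order $1/\sqrt N$ and $\sqrt{T/N}$. Shocks that cancel the first moment have size at least of order $|\delta|\sqrt T$. They make the second moment at least of order $|\delta|^3T$. So $|\delta|$ cannot exceed $(NT)^{-1/6}$ by much without being detected.

## 4 Optimal Rates

### 4.1 Short Panels

If $J\le T$ and $X$ has full column rank, least squares gives the familiar rates $r^*\asymp N^{-1/2}$ and $s^*\asymp N^{-1/4}$.

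**THEOREM 1 (Exact rates for fixed $T$).** Fix $T$, $J$ and $k$ with $T<J\le T^2/(2k+1)^2$. For Lebesgue almost every $X$,

$$r^*\asymp N^{-1/(4k+2)},\qquad s^*\asymp N^{-1/(4k)},$$

with constants that depend on $X$, $k$ and $\gamma$. Procedure 1 attains the second rate and has FWER at most $\gamma$ for every $N$. Both lower bounds hold for every design in which $X_1$ lies in the span of the other columns.

### 4.2 Large Cross-Sections and Long Time Series

**THEOREM 2 (Three regimes).** Fix $k$ and $A\ge1$. Let $X$ be a Gaussian design with $2T<J\le T^2/(4k)^2$. With probability tending to one over $X$ as $T\to\infty$, the following hold for all $N\le T^A$.

(a) We have $\ell^{-1}r_{N,T}\le r^*\le\ell\,r_{N,T}$, where

$$r_{N,T}=\frac1{\sqrt{NT}}+\frac1T\min\Big\{1,\Big(\frac{T^{k+1}}N\Big)^{1/(4k+2)}\Big\}.$$

(b) We have $\ell^{-1}s_{N,T}(k+1)\le s^*\le\ell\,s_{N,T}(2k)$, where

$$s_{N,T}(p)=\frac1{N^{1/4}\sqrt T}+\frac1T\min\Big\{1,\Big(\frac{T^{p}}N\Big)^{1/(4k)}\Big\}.$$

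**Table 1: Optimal error for a common loading, up to logarithmic factors**

| Cross-section | Minimax error | Attained by |
|---|---|---|
| $N\le T$ | $(NT)^{-1/2}$ | $\bar\theta$ |
| $T\le N\le T^{k+1}$ | $T^{-1}$ | $\bar\theta$ |
| $T^{k+1}\le N\le T^A$ | $T^{-1}(T^{k+1}/N)^{1/(4k+2)}$ | Procedure 2 |

Selecting and estimating unit by unit, and then averaging, is thus optimal up to logarithms until $N\approx T^{k+1}$. Throughout the middle regime, pooling units to learn their models or to estimate the bias cannot improve the worst-case rate.

The bounds in (b) match when $N\le T^{k+1}$ or $k=1$. Otherwise they have the same exponent of $N$ for large $N$, but differ by a factor of at most $\ell\,T^{(k-1)/(4k)}$. We do not close this gap.

### 4.3 Many Covariates per Unit

Once $k$ exceeds $\log(16N)$, the third regime is out of reach and the plateau is proportional to $k$. The constants in the next theorem depend only on $\gamma$.

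**THEOREM 3 (The plateau for growing $k$).** Let $k\ge\log(16N)$.

(a) For every design with $X_1=\sum_{l\ge2}a_lX_l\neq0$,

$$\min(r^*,s^*)\ge\frac{c\,k}{R\,\|a\|_1\sqrt{\log(4Nk)}}.$$

(b) Let $X$ be a Gaussian design with $J>2T$ and $k\log J\le cT$. With probability tending to one as $T\to\infty$,

$$c\Big(\frac1{\sqrt{NT}}+\frac k{T\sqrt{\log(4Nk)}}\Big)\le r^*\le C\Big(\frac1{\sqrt{NT}}+\frac{k\log J}T\Big).$$

The same bounds hold for $s^*$, with $(NT)^{-1/2}$ replaced by $N^{-1/4}T^{-1/2}$ on the left and by $N^{-1/4}T^{-1/2}\sqrt{\log J}$ on the right.

In the setting of (b), estimation at rate $(NT)^{-1/2}$ is therefore possible exactly when $Nk^2\lesssim T$, up to logarithmic factors.

## 5 Conclusion

When units have their own sparse models and covariates outnumber periods, the value of the cross-section is governed by the number of covariates per unit. For fixed $k$ and $J$ up to a small multiple of $T^2$, we have found the exact rates for estimation and FWER-controlled selection in short panels with generic designs. For Gaussian designs with $J>2T$ and polynomial $N$, we have found the estimation rate jointly in $N$ and $T$, up to logarithms.

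The lower bounds carry over to any model that contains ours, including models with unknown variances or cross-sectional dependence. The upper bounds use Assumption 1 and a known $k$. Open questions include the logarithmic factors, the gap in Theorem 2(b), the third regime for larger $J$, and practical versions of the procedures.

## Appendix A: Preliminary Results

### A.1 Standard Facts

For a polynomial $Q$ of degree at most $D$ in independent Gaussian variables, and $x\ge1$, hypercontractivity gives (Janson, 1997, Chapter 6)

$$\mathbb P\big(|Q|>C_Dx^{D/2}(\mathbb EQ^2)^{1/2}\big)\le e^{-x}. \tag{A.1}$$

Let $\omega$ be uniform on the unit sphere of $\mathbb R^T$, with $T\ge2$. If $\chi\ge0$ is $\lambda$-Lipschitz, then Lévy's inequality gives (Vershynin, 2018, Chapter 5)

$$\mathbb P\big(|\chi(\omega)-(\mathbb E\chi^2)^{1/2}|>x\big)\le Ce^{-cTx^2/\lambda^2}. \tag{A.2}$$

Every form $F$ of degree $m$ satisfies

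$$\mathbb EF(\omega)^2\ge T^{-m}\|F\|^2. \tag{A.3}$$

Indeed, for a standard Gaussian vector $Z$, the top Hermite component of $F(Z)$ has second moment $m!\|F\|^2$. Moreover, $\mathbb E\|Z\|^{2m}=\prod_{i<m}(T+2i)\le m!\,T^m$.

Let $f$ be a form of degree $D$ with $\partial_lf=0$ for $l\in M$, and let $Z\sim\mathcal N(\mu,2I_T)$. The Hermite expansion of $\tilde f(Z)$ gives

$$\operatorname{Var}\tilde f(Z)=\sum_{i=1}^D\frac{2^i}{i!}\|\nabla^if(\mu)\|^2\le C_D\|f\|^2\big(1+\|P_M^\perp\mu\|\big)^{2D-2}. \tag{A.4}$$

Forms also satisfy $\|FG\|\le\|F\|\|G\|$ and $\|\partial_jF\|\le\deg(F)\|X_j\|\|F\|$.

Finally, consider a Gaussian design with $J>2T$ and $k\log J\le cT$. Chi-square tail bounds, a union bound, and the usual bounds on extreme singular values show that the following *design event* has probability tending to one. Its constants are universal.

- Every column has norm between $\sqrt T/2$ and $2\sqrt T$.
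- We have $\kappa\le C\sqrt{k\log J/T}\le1/2$.
- The $T$ singular values of $(X_2,\dots,X_{2T+1})$ lie in $[c\sqrt T,C\sqrt T]$.

### A.2 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** The polynomial $b\mapsto F(\sum_{l\in S}b_lX_l)$ is homogeneous of degree $m$ and affine in each $b_l$. Hence it is zero if $|S|<m$. This proves (a).

Forms with $\partial_lF=0$ for $l\in M$ are forms in $T'\ge T-k$ variables. In degree $D$ they make up a space of dimension $\binom{T'+D-1}{D}\ge(T-k)^D/D!$. Each of the $J-1$ operators $\partial_l^2$ maps this space into the corresponding space of degree $D-2$. The ratio of the two dimensions is

$$\frac{D(D-1)}{(T'+D-1)(T'+D-2)}\le\Big(\frac D{T'+D-1}\Big)^2\le\frac{D^2}{T^2}.$$

Counting equations proves (b). ∎

Under the conditions of Theorem 2, for large $T$ and $k+1\le D\le2k$, it follows that

$$\dim\mathcal H_D(j,M)\ge T^D/(2\,D!). \tag{A.5}$$

**Proof of Lemma 2.** The forms in (1) satisfy $F_0=1$, $\partial_jF_m=F_{m-1}$, and $\partial_l^2F_m=0$ for $l\ne j$. If $\beta_j=0$, Lemma 1(a) gives $F_{k+i}(X\beta)=0$ for $i\ge1$. So $f_{j,M}(X\beta)=0$ for any choice of the $w_i$.

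Now let $\beta_j\neq0$. Write $X\beta=\beta_jX_j+v$, where $v$ combines at most $k-1$ other columns. Then $F_i(v)=0$ for $i\ge k$. Taylor's formula gives, for $0\le m\le 2k$,

$$m!\,F_m(X\beta)=\beta_j^m\,p(m),\qquad p(m)=\sum_{i=0}^{k-1}\beta_j^{-i}F_i(v)\,m(m-1)\cdots(m-i+1).$$

Here $p$ is a real polynomial of degree at most $k-1$ with $p(0)=1$.

Write $p(k+z)p(k-z)=Q(z^2)$, so that $\deg Q\le k-1$ and $Q(-t^2)=|p(k+\sqrt{-1}\,t)|^2$. All norms on polynomials of degree at most $k-1$ are equivalent. Hence there is $C_k$ such that

$$C_k\int_0^1Q(-t^2)\,dt\ge p(0)^2=1 .$$

By Lagrange interpolation at $1,4,\dots,k^2$, the left side equals $\sum_{i=1}^kw_i'Q(i^2)$, with $w_i'$ depending only on $k$. Put $w_i=w_i'(k+i)!(k-i)!$. Then

$$f_{j,M}(X\beta)=\beta_j^{2k}\sum_iw_i'Q(i^2)\ge\beta_j^{2k}.\qquad∎$$

### A.3 The First Stage

Let $\zeta_n=\max_{|I|\le2k+1}\|P_I(\epsilon^{(n)}+W^{(n)})\|$. A union bound gives

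$$\mathbb P\big(\zeta_n^2>C(k\log J+x)\big)\le e^{-x},\qquad\mathbb E\zeta_n^{2p}\le C_p(k\log J)^p, \tag{A.6}$$

with constants that do not depend on $k$. The nuisance left over after selection is

$$v_j^{(n)}=P^\perp_{M_j^{(n)}}\sum_{l\ne j}\beta_l^{(n)}X_l .$$

**LEMMA A.1 (Leftover nuisance).** If $\kappa<1$ and unit $n$ has at most $k$ nonzero loadings other than $\beta_j^{(n)}$, then $\|v_j^{(n)}\|\le2\zeta_n/\sqrt{1-\kappa^2}$.

**Proof.** Let $e$ be the fitted value in (2) minus $X\beta^{(n)}$. Optimality of the fit gives $\|e\|^2\le2\langle e,\epsilon^{(n)}+W^{(n)}\rangle\le2\|e\|\zeta_n$. Write $e=tX_j+e'$, where $e'$ collects the at most $2k$ other columns. Then $P^\perp_{M_j^{(n)}}e'=-v_j^{(n)}$, and $\|e\|^2\ge(1-\kappa^2)\|e'\|^2$. ∎

**LEMMA A.2 (Least squares after selection).** On the design event, with $C$ depending only on $\gamma$,

$$\mathbb P\Big(|\bar\theta-\theta|\le\frac C{\sqrt{NT}}+\frac{Ck\log J}T\Big)\ge1-\frac\gamma2,\qquad s^*\le\frac{C\sqrt{\log J}}{N^{1/4}\sqrt T}+\frac{Ck\log J}T .$$

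**Proof.** Condition on all $Y_+^{(n)}$ and abbreviate $M=M_j^{(n)}$. The $\bar\beta_j^{(n)}$ are Gaussian and independent across $n$, with known variances $\sigma_{jn}^2=2/\|P_M^\perp X_j\|^2\le C/T$. Their biases are $\langle X_j,v_j^{(n)}\rangle/\|P_M^\perp X_j\|^2$.

Since $v_j^{(n)}$ combines at most $2k$ other columns, each bias is at most $C\kappa\zeta_n/\sqrt T$ in absolute value. Apply Markov's inequality to $\sum_n\zeta_n^2$. With probability at least $1-\gamma/4$, the root-mean-square bias is at most $b=Ck\log J/T$ for every target $j$. Averaging over $n$ proves the first claim.

For the second claim, let $\mu_j$ be the root-mean-square of the conditional means, so that $|\mu_j-\|\beta_j\|_N|\le b$. Put $Q_j=N^{-1}\sum_n\big((\bar\beta_j^{(n)})^2-\sigma_{jn}^2\big)$. Then $Q_j-\mu_j^2$ is the sum of a centered linear term and a centered quadratic term. Their standard deviations are at most $C\mu_j/\sqrt{NT}$ and $C/(T\sqrt N)$.

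By (A.1), with probability at least $1-\gamma/2$, all $j$ satisfy

$$|Q_j-\mu_j^2|\le\mu_j^2/2+b',\qquad b'=C\log J/(T\sqrt N).$$

Selecting $j$ when $Q_j>2b^2+b'$ proves the claim. ∎

## Appendix B: Proofs of the Lower Bounds

We draw the $\beta^{(n)}$ independently from one of two priors. Under $\pi_0$ we have $\beta_1=0$. Under $\pi_1$ we have $\beta_1=\theta$ for estimation, and $|\beta_1|=\theta$ for selection.

If $r^*<\theta/2$, respectively $s^*<\theta$, there is a test between the two with both errors at most $1/4$. This is impossible if the two laws of the panel are within total variation $1/4$. For that, it suffices that the chi-square divergence between the laws of one unit satisfies $\chi^2\le1/(5N)$.

Write $\delta_b$ for the point mass at $b$ and $e_l$ for the coordinate vectors. Take $\pi_0=\delta_0$, and let $\pi_1$ be $\delta_{\theta e_1}$ or its symmetrization. Then $\chi^2$ equals $\exp(\theta^2\|X_1\|^2)-1$ or $\cosh(\theta^2\|X_1\|^2)-1$. Therefore

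$$r^*\ge cR^{-1}N^{-1/2},\qquad s^*\ge cR^{-1}N^{-1/4}. \tag{B.1}$$

In the rest of this appendix we rescale $X$ so that $R=1$. The resulting values of $\theta$ must be divided by the original $R$.

The *transform* of a compactly supported signed measure $\pi$ on $\mathbb R^J$ is $\int e^{\langle X\beta,z\rangle}d\pi(\beta)=\sum_mH_m(z)$, where $H_m$ is a form of degree $m$. Convolution multiplies transforms. Let $\pi^X$ be the image of $\pi$ under $X$, and let $\varphi$ be the standard Gaussian density. Then

$$\int\frac{(\pi^X*\varphi)^2}{\varphi}=\sum_m\frac1{m!}\Big\|\int(X\beta)^{\otimes m}d\pi\Big\|^2=\sum_mm!\,\|H_m\|^2 . \tag{B.2}$$

### B.1 A Measure on One-Sparse Loadings That Imitates $X_1$

Let $X_1=\sum_{l\ge2}a_lX_l$. Fix $\Lambda\ge\|a\|_1$, an integer $L\ge1$, and $h>0$.

Bernstein's inequality states that $|p'(0)|\le L\max_{[-1,1]}|p|$ for polynomials of degree at most $L$. By the Hahn–Banach theorem, there is a signed measure $\nu$ on $[-1,1]$, with total variation norm $\|\nu\|\le L$, such that $\int b^md\nu=\mathbf 1\{m=1\}$ for $0\le m\le L$. After antisymmetrizing, we may take $\nu$ odd.

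Let $\nu_l$ be the image of $\nu$ under $b\mapsto hb\,e_l$, and put

$$\sigma=\frac1{\Lambda L}\sum_{l\ge2}a_l\nu_l .$$

This measure is odd, has $\|\sigma\|\le1$, and is supported on one-sparse nuisance loadings. Its transform agrees with $\frac h{\Lambda L}\langle X_1,z\rangle$ through degree $L$.

### B.2 Lower Bounds in Theorems 1 and 2

Put $\tau=\Lambda^{-1}\big\|\sum_l|a_l|X_l^{\otimes2}\big\|\le1$.

**LEMMA B.1 (Padé priors).** Let $k\ge0$, $\Lambda\ge1$ and $h\le1$. There is $c_0\in(0,1]$, depending only on $k$, with the following property for $\theta=c_0h/(\Lambda L)$. There are priors with at most $k$ nonzero nuisance loadings, and with $\beta_1=0$ and $\beta_1=\theta$ respectively, such that

$$\chi^2\le C\theta^2(\theta^2+\tau h^2)^{2k}+Ch^{2L+2}e^{-L}.$$

If both priors are symmetrized under $\beta\mapsto-\beta$, the leading factor $\theta^2$ can be replaced by $\theta^4$.

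**Proof.** The diagonal Padé approximants of the exponential provide polynomials $p_m,q_m$ of degree $m$ with $p_m(0)=q_m(0)=1$ and $e^uq_m(u)-p_m(u)=O(u^{2m+1})$ (Baker and Graves-Morris, 1996).

Let $\lambda=\frac12|\sigma|+(1-\frac12\|\sigma\|)\delta_0$, which is a symmetric probability measure, and let $g=\lambda-\delta_0$. With polynomials evaluated by convolution, define

$$\pi_0=\sum_{r=0}^k\binom kr\,g^{*r}*p_{k-r}(c_0\sigma),\qquad\pi_1=\delta_{\theta e_1}*\sum_{r=0}^k\binom kr\,g^{*r}*q_{k-r}(c_0\sigma).$$

First, we check that these are priors. In each sum, the terms free of $\sigma$ add up to $\lambda^{*k}$. Every other term is a bounded multiple of $c_0^i\,g^{*r}*\sigma^{*i}*\delta_0^{*(k-r-i)}$ with $i\ge1$ and $r+i\le k$. We have $|g|\le3\lambda$, $|\sigma|\le2\lambda$ and $\delta_0\le2\lambda$. So for small $c_0$, both sums lie between $\frac12\lambda^{*k}$ and $\frac32\lambda^{*k}$.

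The sums have mass one because $g$ and $\sigma$ have mass zero. They are therefore probability measures on $k$-sparse nuisance loadings. Also $\pi_0(\{0\})\ge2^{-k-1}$. It follows that $\chi^2$ is at most $2^{k+1}$ times (B.2) evaluated at $\pi=\pi_1-\pi_0$.

Second, we bound the terms of degree at most $L$. Let $G$ be the transform of $g$, and let $u=\theta\langle X_1,z\rangle$. Through degree $L$, the transform of $\pi$ equals

$$H=\sum_{r=0}^k\binom krG^r\big(e^uq_{k-r}(u)-p_{k-r}(u)\big).$$

Say that a power series in $t$ majorizes $H$ if its $m$th coefficient is at least $\|H_m\|$ for every $m$. Majorants multiply. The function $G$ is even, and $\|\sum_l|a_l|X_l^{\otimes m}\|\le\Lambda\tau$ for even $m\ge2$, because $|\langle X_l,X_{l'}\rangle|\le1$. Hence $\tau h^2t^2e^t$ majorizes $G$. Likewise, $C(\theta t)^{2m+1}e^t$ majorizes $e^uq_m(u)-p_m(u)$. Thus $H$ is majorized by

$$C\theta(\theta^2+\tau h^2)^k\,t^{2k+1}e^{(k+1)t}.$$

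The coefficients $b_m$ of $t^{2k+1}e^{(k+1)t}$ satisfy $\sum_mm!\,b_m^2<\infty$. This gives the first term of the bound.

Third, both priors are supported on $\|X\beta\|\le(k+1)h$. The terms of degree above $L$ therefore contribute at most $4\sum_{m>L}((k+1)h)^{2m}/m!\le Ch^{2L+2}e^{-L}$.

Symmetrization removes the odd degrees. Since $G$ is even, it replaces each Padé remainder by its even part, which is $O(u^{2m+2})$. This gains one factor $\theta$ in the majorant. ∎

For estimation we apply the lemma as stated. For selection we apply its symmetrized version with $k-1$ in place of $k$.

*Theorem 1.* Take $L=2k$ and $\Lambda=\max(1,\|a\|_1)$. Then $\theta\asymp h$, and $\chi^2\le Ch^{4k+2}$ for estimation and $\chi^2\le Ch^{4k}$ for selection. Choosing $h=cN^{-1/(4k+2)}$ and $h=cN^{-1/(4k)}$ proves the lower bounds.

*Theorem 2.* On the design event, let $a$ be the least-norm representation of $X_1$ by $X_2,\dots,X_{2T+1}$. Then $\|a\|_2\le C$, so we can take $\Lambda=C\sqrt T$. The rescaled matrix of these columns has bounded operator norm. Hence $\tau\le C\|a\|_2/\Lambda\le C/\sqrt T$.

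Choose $L=\lceil C\log(eN)\rceil$, so that the last term in Lemma B.1 is at most $1/(10N)$. Since $\theta\le h/\sqrt T$, the first term is at most $Ch^{4k+2}T^{-k-1}$ for estimation and $Ch^{4k}T^{-k-1}$ for selection. We may therefore take $h=c\min\{1,(T^{k+1}/N)^{1/(4k+2)}\}$ for estimation, and the same with exponent $1/(4k)$ for selection. In the original scale, $\theta\ge ch/(T\log(eN))$. Together with (B.1), this proves both lower bounds. ∎

### B.3 Proof of Theorem 3

Take

$$\Lambda=\|a\|_1,\quad L=\lceil2\log(4Nk)\rceil,\quad h=\sqrt L/3,\quad w=k/e^2,\quad\theta=\frac{wh}{\Lambda L}.$$

Let $\sigma_\pm$ be the positive and negative parts of $w\sigma$. They have equal mass, which is at most $w$. Write $\mathrm{CP}(\cdot)$ for the compound Poisson law with a given intensity, and put

$$\pi_0=\mathrm{CP}(\sigma_+),\qquad\pi_1=\delta_{\theta e_1}*\mathrm{CP}(\sigma_-).$$

A unit has $k$ or more jumps with probability at most $w^k/k!\le e^{-k}\le1/(16N)$. So each prior violates the sparsity constraints somewhere in the panel with probability at most $1/16$.

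Interpolate between the densities of one unit by

$$p_t=\varphi*\big(\delta_{(1-t)\theta e_1}*\mathrm{CP}(t\sigma_++(1-t)\sigma_-)\big)^X,\qquad 0\le t\le1 .$$

The derivative in $t$ is a probability measure convolved with $q=w\sigma^X*\varphi+\theta\,\partial_1\varphi$. By the construction of $\sigma$, the Hermite components of $q/\varphi$ vanish through degree $L$. The Cauchy–Schwarz inequality and (B.2) give

$$\|p_1-p_0\|_1\le\|q\|_1\le w\Big(\sum_{m>L}\frac{h^{2m}}{m!}\Big)^{1/2}\le w\,3^{-L/2}\le\frac1{4N}.$$

The two laws of the panel are thus within total variation $1/8$, and every test has total error at least $7/8$. If $r^*<\theta/2$ or $s^*<\theta$, some test would have total error at most $2\gamma+1/8\le5/8$. This proves (a).

For (b), the design event gives $R\|a\|_1\le CT$, with $a$ as in Appendix B.2. Combine (a), (B.1) and Lemma A.2. ∎

## Appendix C: Proofs of the Upper Bounds in Theorems 1 and 2(b)

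Under the conditions of Theorem 1 we have $T>2k$. So for almost every $X$ we have $\kappa<1$, and the forms (1) exist for $D=2k$ and $D=2k+1$ and all $(j,M)$. Constants in this appendix may depend on an upper bound for $\kappa$.

### C.1 Selection

Let $D=2k$ and $V_j=\sum_n(\beta_j^{(n)})^D$. Condition on all $Y_+^{(n)}$. By Lemma 2, the conditional mean $\mu_j$ of $U_j$ is at least $V_j$, and it is zero when $V_j=0$.

By (A.4) and Lemma A.1, the conditional variance of $U_j$ is at most

$$CB^2\sum_n\big(1+\zeta_n+R|\beta_j^{(n)}|\big)^{2D-2}.$$

By (A.6), $\sum_n(1+\zeta_n)^{2D-2}\le CN(\log J)^{D-1}$ with probability at least $1-\gamma/2$. Also $\sum_n|\beta_j^{(n)}|^{2D-2}\le V_j^{2-2/D}$, because $2D-2\ge D$.

Now apply (A.1) with $x=\log(2J/\gamma)$. With probability at least $1-\gamma$, all $j$ satisfy

$$|U_j-\mu_j|\le t+CB(\log J)^kR^{D-1}V_j^{1-1/D},\qquad t=C_1B\sqrt N(\log J)^{2k}.$$

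On this event no covariate with $V_j=0$ is selected. Covariate $j$ is selected if $V_j>4t$ and $V_j^{1/D}\ge2CB(\log J)^kR^{D-1}$. Jensen's inequality gives $V_j\ge N\|\beta_j\|_N^D$, and therefore

$$s^*\le CB^{1/(2k)}(\log J)\,N^{-1/(4k)}+CB(\log J)^kR^{2k-1}N^{-1/(2k)}. \tag{C.1}$$

This proves the selection claims of Theorem 1.

For Theorem 2(b), let $\Pi$ project onto $\mathcal H_D(j,M)$. The least-norm form in (1) has norm $1/(D!\,\|\Pi X_j^{\otimes D}\|)$. The projection is independent of $\omega=X_j/\|X_j\|$. By (A.3) and (A.5), $\mathbb E_\omega\|\Pi\omega^{\otimes D}\|^2\ge1/(2\,D!)$.

The map $\omega\mapsto\|\Pi\omega^{\otimes D}\|$ is $D$-Lipschitz. By (A.2), with probability tending to one it exceeds some $c>0$ for all of the polynomially many pairs $(j,M)$. On the design event we then have $\|F_m\|\le CT^{-m/2}$ and $B\le CT^{-k}$. So (C.1) gives

$$s^*\le\ell\,T^{-1/2}N^{-1/(4k)}=\ell\,T^{-1}(T^{2k}/N)^{1/(4k)}.$$

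Taking the better of this bound and Lemma A.2 proves the claim. ∎

### C.2 A Common Loading with Fixed $T$

Let $F^{(n)}$ be the form in (1) for $j=1$, $D=2k+1$ and $M=M_1^{(n)}$. Define

$$Q(t)=N^{-1}\sum_n\tilde F^{(n)}(Y_-^{(n)}-tX_1).$$

This is a polynomial of degree $D$ with leading coefficient $-1/D!$. Let $\hat\theta$ minimize $\max_{0\le i\le k}|Q^{(i)}(t)|$.

For $i\le k$, the derivative $Q^{(i)}(\theta)$ is, up to sign, an average of unbiased estimates of $F^{(n)}_{D-i}$ at $k$-sparse nuisance vectors. Its conditional mean is zero by Lemma 1(a). Its variance is at most $C_X/N$, by (A.4), (A.6) and Lemma A.1. Hence, with probability at least $1-\gamma$, we have $|Q^{(i)}|\le C_XN^{-1/2}$ at both $\theta$ and $\hat\theta$, for all $i\le k$.

A polynomial of degree $2k+1$ is determined linearly by its derivatives of orders $0,\dots,k$ at $0$ and $1$. Apply this to $x\mapsto Q(\theta+x(\hat\theta-\theta))$ and read off the leading coefficient:

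$$|\hat\theta-\theta|^{2k+1}\le C_XN^{-1/2}\max(1,|\hat\theta-\theta|)^k .$$

Thus $|\hat\theta-\theta|\le C_XN^{-1/(4k+2)}$, which completes the proof of Theorem 1. ∎

## Appendix D: Proof of the Upper Bound in Theorem 2(a)

Let $d=k+1$. Lemma A.2 covers $N\le T^d$, so assume $T^d\le N\le T^A$. Condition on $X_2,\dots,X_J$. Then $\omega=X_1/\|X_1\|$ is uniform on the sphere. Put

$$\eta=T^{-(A+1)k-1},\qquad K=4\,d!\,d\log(1+\eta^{-2})\le\ell .$$

### D.1 A Well-Conditioned Subspace

Let $\mathcal H$ be a space of symmetric tensors of order $d$, and let $\Pi$ project all tensors of order $d$ orthogonally onto $\mathcal H$. For a tensor $\xi$ of order $i\in\{0,\dots,k\}$, define

$$g_\xi(\omega)=\Pi\big(\omega^{\otimes(d-i)}\otimes\xi\big),\qquad|\xi|_*^2=\mathbb E_\omega\|g_\xi\|^2+\eta^2\|\xi\|^2 .$$

**LEMMA D.1 (Pruning).** Each $\mathcal H_d(1,M)$ has a subspace $\mathcal H$ of dimension at least $T^d/(4\,d!)$, not depending on $X_1$, with the following property. For all tensors $\xi,\xi'$ of orders $i,i'\le k$ and $\psi$ of order $d-i$,

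$$\|\Pi(\psi\otimes\xi)\|^2\le K\|\psi\|^2|\xi|_*^2, \tag{D.1}$$

$$\mathbb E_\omega\langle g_\xi,g_{\xi'}\rangle^2\le K^2T^{-|i-i'|}|\xi|_*^2|\xi'|_*^2 . \tag{D.2}$$

**Proof.** Let $\Gamma_i$ be the $T^i\times T^i$ matrix of the quadratic form $|\cdot|_*^2$ on tensors of order $i$. Its eigenvalues lie in $[\eta^2,1+\eta^2]$. Hence the potential

$$\Phi(\mathcal H)=\sum_{i=0}^kT^{-i}\log\det\Gamma_i$$

ranges over an interval of length at most $d\log(1+\eta^{-2})$.

Shrinking $\mathcal H$ decreases every $\Gamma_i$ in the semidefinite order. If it reduces some $|\xi|_*^2$ by a fraction $x$, then the corresponding $\log\det\Gamma_i$ falls by at least $x$. Start from $\mathcal H_d(1,M)$ and repeat the following steps while possible.

*Suppose that (D.1) fails.* Then some unit $F\in\mathcal H$ has a contraction $F_\xi$ with $\xi$ that satisfies $\|F_\xi\|^2>K|\xi|_*^2$. This contraction is a symmetric tensor of order $d-i$. Replace $\mathcal H$ by the orthogonal complement of $F$ in $\mathcal H$. By (A.3), $|\xi|_*^2$ falls by

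$$\mathbb EF_\xi(\omega)^2\ge KT^{i-d}|\xi|_*^2 .$$

So $\Phi$ falls by at least $KT^{-d}$, and one dimension is lost.

*Suppose that (D.1) holds but (D.2) fails.* Then $i\ne i'$, because (D.1) implies (D.2) for equal orders. Say $i>i'$. Let $\mathcal W$ be the range of $\psi\mapsto\Pi(\psi\otimes\xi)$. It has dimension between $1$ and $T^{d-i}$, and it contains $g_\xi(\omega)$ for every $\omega$. Replace $\mathcal H$ by the orthogonal complement of $\mathcal W$ in $\mathcal H$. Since $\|g_\xi\|^2\le K|\xi|_*^2$, the quantity $|\xi'|_*^2$ falls by

$$\mathbb E\|P_{\mathcal W}\,g_{\xi'}\|^2\ge\frac{\mathbb E\langle g_\xi,g_{\xi'}\rangle^2}{K|\xi|_*^2}\ge KT^{i'-i}|\xi'|_*^2 .$$

So $\Phi$ falls by at least $KT^{-i}\ge KT^{-d}\dim\mathcal W$.

In both cases, each lost dimension costs at least $KT^{-d}$ of potential. The process therefore stops after losing at most $T^d/(4\,d!)$ dimensions. The claim follows from (A.5). ∎

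This subspace defines $\Pi_M$ in (3). By (A.3), the scalar $\xi=1$ satisfies $|1|_*^2\ge1/(4\,d!)$.

For a set $S\subseteq\{2,\dots,J\}$ of size $k$, let $E_{M,S}$ be the span of $\{P_M^\perp X_l:l\in S\}$.

**LEMMA D.2 (The realized design).** With probability tending to one, the following hold for all $M$, $S$, $i,i'\le k$, $\xi\in E_{M,S}^{\otimes i}$ and $\xi'\in E_{M,S}^{\otimes i'}$:

$$\|g_\xi(\omega)\|^2\ge\tfrac14|\xi|_*^2-\eta^2\|\xi\|^2,\qquad|\langle g_\xi(\omega),g_{\xi'}(\omega)\rangle|\le\ell\,T^{-|i-i'|/2}|\xi|_*|\xi'|_* .$$

**Proof.** There are at most $T^{4k}$ pairs $(M,S)$, and the tensor spaces have dimension at most $k^k$.

Let $|\xi|_*=1$ and $\chi_\xi(\omega)=(\|g_\xi(\omega)\|^2+\eta^2\|\xi\|^2)^{1/2}$. This function has mean square one, and it is $d\sqrt K$-Lipschitz by (D.1). By (A.2), it is at least $3/4$ except with probability $Ce^{-cT/K}$.

As a function of $\xi$, it is a norm bounded by $\sqrt{K+1}\,|\xi|_*$. Take a union bound over nets of the $|\cdot|_*$ unit spheres with mesh $1/(4\sqrt{K+1})$. Each net has at most $\ell$ points. We obtain $\chi_\xi\ge|\xi|_*/2$ throughout, which is the first claim.

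The function $\langle g_\xi,g_{\xi'}\rangle$ is a form in $\omega$ of some degree $m\le2d$. Write $\omega=X_1/\|X_1\|$, and recall that $\mathbb E\|X_1\|^{2m}\le CT^m$ and that $\|X_1\|\ge\sqrt T/2$ on the design event. Apply (A.1) and (D.2), with $x=(4k+1)\log T$, to all pairs of vectors from $|\cdot|_*$-orthonormal bases. Bilinearity gives the second claim. ∎

From now on, fix a design in the design event for which Lemma D.2 holds.

### D.2 A Pointwise Inequality

Let $v\in E_{M,S}$ with $\|v\|\le T$, and let $y=\delta\omega+v$ with $h=|\delta|\sqrt T\ge T^{-A}$. Put

$$g_i=g_{v^{\otimes i}}(\omega),\qquad\alpha_i=h^{-i}|v^{\otimes i}|_* .$$

Lemma 1(a) gives $\Pi_Mv^{\otimes d}=0$. Expanding (3), we obtain

$$\phi_{r,M}(y)=\sum_{i=0}^k\sum_{i'=0}^r\binom di\binom r{i'}\,\delta^{d+r-i-i'}\langle g_i,g_{i'}\rangle .$$

By Lemma D.2, the term $(i,i')$ has absolute value at most $\ell\,|\delta|^{d+r}T^{\min(i,i')}\alpha_i\alpha_{i'}$. Divide by $\delta^{d+r}T^r$. There are three kinds of terms.

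- The term $(r,r)$ becomes $\binom drh^{-2r}\|g_r\|^2\ge\alpha_r^2/4-T^{-2}$, by Lemma D.2 and the choice of $\eta$.
- Each term $(i,r)$ with $i>r$ is at most $\ell\,\alpha_i\alpha_r$ in absolute value.
- All other terms have $\min(i,i')<r$ and gain a factor $1/T$.

Since $\alpha_0^2\ge1/(4\,d!)$, it follows that

$$\frac{\phi_{r,M}(y)}{\delta^{d+r}T^r}\ \ge\ \frac{\alpha_r^2}4-\ell\,\alpha_r\sum_{i>r}\alpha_i-\frac\ell T\sum_{i=0}^k\alpha_i^2 . \tag{D.3}$$

### D.3 Analysis of Procedure 2

First, we control the sample moments. Write $\delta=(\theta-t)\|X_1\|$. The form $\phi_{r,M}$ depends on $y$ only through $P_M^\perp y$. So, given all $Y_+^{(n)}$, the mean of $\hat m_r(t)$ is

$$m_r(t)=N^{-1}\sum_n\phi_{r,M_1^{(n)}}\big(\delta\omega+v_1^{(n)}\big),\qquad\text{and}\qquad m_r(\theta)=0 .$$

The tensor of $\phi_{r,M}$ is the symmetrization of the map $\xi\mapsto\Pi_M(\omega^{\otimes(d-r)}\otimes\xi)$. This map has operator norm at most one, and its domain has dimension $T^r$. Hence $\|\phi_{r,M}\|\le T^{r/2}$.

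By (A.6) and Lemma A.1, $\max_n\|v_1^{(n)}\|\le\ell$ with probability at least $1-\gamma/4$. The difference $\hat m_r-m_r$ is a polynomial in $\delta$ of degree at most $2k+1$. Apply (A.4) and Chebyshev's inequality at $2k+2$ fixed points of $[-1,1]$, and interpolate. Outside a further event of probability $\gamma/4$,

$$\sup_{|\delta|\le1}|\hat m_r(t)-m_r(t)|\le\ell\,T^{r/2}N^{-1/2},\qquad r=0,\dots,k.$$

By Lemma A.2, for large $T$ the search interval contains $\theta$ with probability at least $1-\gamma/2$. In that case all its points have $|\delta|\le1$. The definition of $\hat\theta$ now gives, with probability at least $1-\gamma$,

$$|m_r(\hat\theta)|\le\ell\,T^{r/2}N^{-1/2},\qquad r=0,\dots,k. \tag{D.4}$$

Second, we deduce that $\hat\theta$ is close to $\theta$. Let $\delta=(\theta-\hat\theta)\|X_1\|$ and $h=|\delta|\sqrt T$. We claim that $h\le\ell\,(T^d/N)^{1/(4k+2)}$. This is immediate if $h<T^{-A}$.

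Otherwise (D.3) applies to every unit. Let $\bar\alpha_i$ be the root-mean-square of $\alpha_i$ across units, and put

$$\bar\alpha^2=\sum_{i=0}^k\bar\alpha_i^2,\qquad b=(T^d/N)^{1/2}\max_{0\le r\le k}h^{-d-r}.$$

Average (D.3) over the units, use (D.4), and bound $\ell\,\alpha_r\sum_{i>r}\alpha_i$ by $\alpha_r^2/8+\ell\sum_{i>r}\alpha_i^2$. This gives

$$\bar\alpha_r^2\le\ell\Big(b+\sum_{i>r}\bar\alpha_i^2+\frac{\bar\alpha^2}T\Big),\qquad r=0,\dots,k.$$

Induction from $r=k$ down to $r=0$ yields $\bar\alpha^2\le\ell(b+\bar\alpha^2/T)$. For large $T$, therefore,

$$1/(4\,d!)\le\bar\alpha^2\le\ell\,b .$$

So $h^{d+r}\le\ell\,(T^d/N)^{1/2}$ for some $r\le k$. Since $N\ge T^d$ and $d+r\le2k+1$, the claim follows. Finally, $|\hat\theta-\theta|\le2h/T$, which completes the proof of Theorem 2. ∎
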